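\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\gain}{\operatorname{gain}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Dimension-Free Concentration of the Operator Norm\\
for Sub-Gaussian Directed and Bipartite Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Least squares community detection in popularity models depends on the operator norms of blocks of the adjacency matrix. For bounded links, these norms concentrate by Talagrand's inequality. For sub-Gaussian links, that inequality fails by a factor that grows with the dimension. We prove that it survives for the operator norm. Consider a matrix of any shape and with any mean, whose entries are independent and sub-Gaussian, with possibly different distributions and with variances bounded below. Its norm has two-sided Gaussian tails with dimension-free constants. Moreover, the center is the spectral edge of the associated free model, which depends only on the means and variances. Thus the free-probability prediction is exact up to an additive constant, with no assumption on the signal. For the Two-Way Node Popularity Model, this gives a deterministic equivalent of the fitting criterion at all community assignments at once, conditions for both the success and the failure of its minimizer, and the exact leading term of the noise that a penalty must offset.
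\end{abstract}

\section{Introduction}\label{sec:intro}

Many community detection methods choose the partition whose blocks are best approximated by matrices of low rank. The Popularity Adjusted Block Model of Sengupta and Chen (2018) has blocks of rank one, and Noroozi et al.\ (2021) fit it in this way. Jing et al.\ (2024) carry the idea to directed and bipartite networks with the Two-Way Node Popularity Model (TNPM), which they fit by the Delete-One-Method (DOM). In both cases, partitions are compared through a sum of squared operator norms of blocks. At a wrong partition the means of these blocks are no longer of rank one, so one needs to understand the norm of a random matrix with a general mean.

For bounded entries, Talagrand (1995) shows that every convex Lipschitz function concentrates independently of the dimension, and Meckes (2004) applies this to matrix norms. The TNPM, however, lets every link have its own sub-Gaussian distribution. Jing et al.\ (2024, Remark 4) single out the corresponding concentration inequality as the main obstacle in their analysis, and they bypass it with a one-sided bound. For general convex functions the obstacle is real. Huang and Tikhomirov (2023) prove that a convex Lipschitz function of $N$ independent sub-Gaussian variables can fluctuate on the scale $\sqrt{\log N}$.

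A second question is where the norm lies. Bandeira et al.\ (2023, 2024) compare it with the edge of a free model, which is given by a formula of Lehner (1999). Their theory allows arbitrary means and covariances. For an $n\times n$ Gaussian matrix with independent entries of variance about one, its error is $n^{1/4}(\log n)^{3/4}$. The universality theorem of Brailovskaya and van Handel (2024) adds $n^{1/3}(\log n)^{2/3}$ for bounded entries. One-sided comparisons appear in Tropp (2026) and Collins and Yamagishi (2026). Local laws reach finer scales, but they require a regular spectral edge (Hu et al., 2026). The recent preprint arXiv:2612.40048 obtains sharp tails for extreme singular values of sub-Gaussian matrices by a barrier argument; to our knowledge, it concerns centered isotropic rows.

In this paper, we answer both questions with one inequality. Our contributions are the following.
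\begin{itemize}
\item For independent sub-Gaussian entries with variances bounded below, we prove that the distance from the operator norm to the free edge is sub-Gaussian. The constant does not depend on the dimensions or on the mean matrix. Dimension-free concentration and dimension-free universality both follow.
\item We deduce the dimension-free concentration of the DOM criterion, and we approximate the criterion by a deterministic function uniformly over all partitions.
\item We give conditions for the success and for the failure of the minimizer of the criterion, and we compute how much pure noise a TNPM with many communities can fit.
\end{itemize}

The proof descends from the barrier method of Batson et al.\ (2012), which Srivastava and Vershynin (2013) and Chafa\"{\i} and Tikhomirov (2018) apply to random rows. Allen-Zhu et al.\ (2015) interpret the barrier as a regularized maximum, and Wang et al.\ (2026) use potentials of partly free models. Our stability estimate follows an idea from the theory of the matrix Dyson equation (Ajanki et al., 2019). The new ingredient is a pair of potentials, one for each tail, in which a bounded correction pays for the errors of all the steps.

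Section \ref{sec:model} describes the model. Section \ref{sec:method} defines the free edge and the revealing procedure. Section \ref{sec:theory} states the results, which are proved in Appendices A and B.

\section{Two-way Node Popularity Model}\label{sec:model}

Let $A=P+\Xi\in\mathbb R^{n\times m}$ be an adjacency matrix with independent entries and mean $P$. Let $S=(s_{ij})$ be the matrix of their variances. In the TNPM, the rows have labels $\bm c\in[K]^n$, the columns have labels $\bm z\in[L]^m$, and $P_{ij}=\Lambda_{iz_j}\widetilde\Lambda_{jc_i}$. Our results do not require this form of $P$, so they also cover a misspecified model. We take $K\le n$ and $L\le m$.

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for the Schatten norms, so that $\|\cdot\|_1$ is the trace norm and $\|\cdot\|_2$ is the Frobenius norm. The Euclidean norm is $|\cdot|$, and $\ip{M}{M'}=\tr(M^TM')$.

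For any labels $(\bm c,\bm z)$, let $A^{(k,l)}$ be the block with row label $k$ and column label $l$. Empty blocks are omitted from all sums. The DOM criterion is the squared error left by the best rank-one fit of each block:
\[
Loss(\bm c,\bm z)=\|A\|_2^2-\Phi_A(\bm c,\bm z)^2,\qquad
\Phi_A(\bm c,\bm z)=\Big(\sum_{k,l}\|A^{(k,l)}\|^2\Big)^{1/2}.
\]
We use two assumptions, with $\sigma>0$ and $0<\delta\le1$.

\medskip
Assumption A1: $\E\exp(t\Xi_{ij})\le\exp(\sigma^2t^2/2)$ for all $i,j$ and all $t\in\mathbb R$.

Assumption A2: $s_{ij}\ge\delta\sigma^2$ for all $i,j$.

\begin{remark}
Assumption A1 is the noise assumption of Jing et al.\ (2024), and it implies $s_{ij}\le\sigma^2$. Assumption A2 excludes nearly deterministic links. The two allow Normal links, Bernoulli links with probabilities bounded away from $0$ and $1$, and networks that mix these types. The entries need not be symmetric, bounded or continuous.
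\end{remark}

\section{Methodology}\label{sec:method}

\subsection{The Free Edge}

Let $\cH(P)=\left(\begin{smallmatrix}0&P\\P^T&0\end{smallmatrix}\right)$, a matrix indexed by the $n+m$ row and column nodes. Thus $\|A\|=\lambda_{\max}(\cH(A))$. For two nodes $a,b$, put $s_{ab}=\cH(S)_{ab}$. For a set $U$ of nodes, let $\cS_U[G]$ be the diagonal matrix with
\[
\cS_U[G]_{aa}=\sum_{b\in U}s_{ab}G_{bb}\quad(a\in U),\qquad \cS_U[G]_{aa}=0\quad(a\notin U).
\]
The map $\cS_U$ is self-adjoint and preserves positivity. With $U$ equal to the set of all nodes, the \emph{free edge} is
\begin{equation}\label{eq:edge}
\cE(P,S)=\inf_{G\succ0}\lambda_{\max}\big(\cH(P)+G^{-1}+\cS_U[G]\big).
\end{equation}
This is Lehner's formula for the edge of the free model. We use it only as a definition. By a Schur complement, it is the value of a semidefinite program. When all variances equal $s$, Appendix B shows that
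\begin{equation}\label{eq:homo}
\cE(P,S)^2=\inf_{w>\|P\|^2}w\big\{1+s\tr(wI-PP^T)^{-1}\big\}\big\{1+s\tr(wI-P^TP)^{-1}\big\}.
\end{equation}
In that case $\cE(0,S)=\sqrt s(\sqrt n+\sqrt m)$.

\subsection{The Line-by-Line Revealing Procedure}\label{sec:reveal}

Take $\sigma=1$. We pass from $\cE(P,S)$ to $\|A\|$ by revealing the noise one line at a time. At each stage, the hidden noise occupies the rectangle between two nonempty sets of nodes $U_1$ and $U_2$. One consists of rows and the other of columns, and we name them so that $r=|U_1|\ge|U_2|$. Put $U=U_1\cup U_2$. Let $B$ be $\cH(A)$ with the hidden noise set to zero. Matrices indexed by $U$ are padded with zeros when necessary.

For $\rho\succeq0$, define
\[
\cF_U(\rho)=\inf_{G}\ip{\rho}{G^{-1}+\cS_U[G]},\qquad \mu_k(\rho)=\sum_{a\in U_k}\rho_{aa},
\]
where $G$ ranges over positive definite matrices indexed by $U$. Given $\theta\ge1$, the two potentials are
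\begin{equation}\label{eq:pot}
\Psi^\pm(B,U)=\max_{\rho\succeq0,\ \tr\rho=1}\Big\{\ip B\rho+\cF_U(\rho)\pm2\theta\big(\sqrt{\mu_1(\rho)}+\sqrt{\mu_2(\rho)}\big)\Big\}.
\end{equation}
The term $\cF_U$ treats the hidden noise as free. The last term is at most $4\theta$ in absolute value, yet it absorbs the error of every step.

Revealing a node $i\in U_1$ replaces $U$ by $U'=U\setminus\{i\}$ and $B$ by $B+X$. Here $X=e_i\xi^T+\xi e_i^T$, and the vector $\xi$, supported on $U_2$, holds the hidden noise in line $i$. Put
\[
J^\pm=\Psi^\pm(B+X,U')-\Psi^\pm(B,U).
\]

\begin{proposition}\label{prop:step}
Suppose that Assumptions A1 and A2 hold with $\sigma=1$. There are constants $C_0,C_1,C\ge1$ and $c>0$, depending only on $\delta$, with the following property. Let $\lambda\ge0$, $\theta=C_0(1+\lambda)$ and $r>C_1\theta^2$. For every fixed symmetric $B$ and either choice of sign, some $i\in U_1$ satisfies
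\[
\E\exp(\pm\lambda J^\pm)\le1+Ce^{-c\sqrt r}.
\]
\end{proposition}

For a given sign and a given $\lambda$, the procedure reveals the first such node, and it repeats until $r\le C_1\theta^2$. Since the node always comes from the longer side, it can be chosen to have small influence. The rectangle that remains at the end is small enough for a crude bound.

\section{Concentration Results}\label{sec:theory}

From now on, $c$ and $C$ denote positive constants that depend only on $\delta$.

\subsection{Concentration of the Operator Norm}

\begin{theorem}\label{thm:main}
Under Assumptions A1 and A2, for all $n,m\ge1$, every $P\in\mathbb R^{n\times m}$ and every $t\ge0$,
\[
\PP\big\{\big|\,\|A\|-\cE(P,S)\big|>\sigma t\big\}\le2e^{-ct^2}.
\]
In particular, $\big|\E\|A\|-\cE(P,S)\big|\le C\sigma$, and the same tail bound holds around $\E\|A\|$ with a smaller $c$.
\end{theorem}

\begin{remark}
There is no condition on the rank, the size, the spectral gaps or the singular vectors of $P$. The theorem therefore holds below, at and above the threshold where an outlier leaves the noise spectrum. It also shows that replacing the links by Normal links with the same means and variances changes $\E\|A\|$ by at most $C\sigma$.
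\end{remark}

\begin{remark}
Three examples show the limits of such a statement.
\begin{enumerate}
\item[(a)] The scale $\sigma$ and the Gaussian tail are optimal. If $P$ has the single nonzero entry $P_{11}\to\infty$, then $\|A\|-P_{11}\to\Xi_{11}$.
\item[(b)] Assumption A2 cannot be dropped. Take $m=1$ and $P=0$. Let each entry be symmetric, with absolute value $\sqrt{\log n}$ with probability $1/n$ and $0$ otherwise. Then A1 holds with bounded $\sigma$, while the events $\|A\|=0$ and $\|A\|\ge\sqrt{\log n}$ both have probability bounded below. This is essentially the example of Huang and Tikhomirov (2023).
\item[(c)] Even under A2, concentration fails for general convex Lipschitz functions. Replace the absolute value $0$ in (b) by $1$, and consider $\max_i|A_{i1}|$.
\end{enumerate}
We have not optimized the dependence on $\delta$. In particular, the theorem is not uniform over sparse Bernoulli networks, for which $\delta\to0$.
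\end{remark}

\begin{remark}
The theorem remains true if A2 fails only on the diagonal, as in a directed network without self-loops. Adding independent signs $\pm\sigma$ there restores both assumptions, with parameters $\sqrt2\sigma$ and $\delta/2$. This moves $\|A\|$ by at most $\sigma$. It raises $\cE$ by at most $2\sigma$, as one sees by replacing $G$ with $(G^{-1}+\sigma I)^{-1}$ in \eqref{eq:edge}.
\end{remark}

\subsection{Concentration of the DOM Criterion}

Define
\[
\bar\Phi(\bm c,\bm z)=\Big(\sum_{k,l}\cE\big(P^{(k,l)},S^{(k,l)}\big)^2\Big)^{1/2},\qquad
\omega_t=\sigma\big(KL+n\log K+m\log L+t\big)^{1/2}.
\]

\begin{theorem}\label{thm:dom}
Under Assumptions A1 and A2, the following hold for every $t\ge0$.
\begin{enumerate}
\item[(a)] For each fixed $(\bm c,\bm z)$, $\ \PP\{|\Phi_A-\E\Phi_A|>\sigma t\}\le2e^{-ct^2}$.
\item[(b)] With probability at least $1-e^{-t}$, $\ \max_{\bm c,\bm z}|\Phi_A(\bm c,\bm z)-\bar\Phi(\bm c,\bm z)|\le C\omega_t$.
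\end{enumerate}
\end{theorem}

\begin{remark}
Part (a) is the sub-Gaussian counterpart of Talagrand's inequality for this criterion. To interpret part (b), take $n=m$ and $K=L$. The noise alone gives $\Phi$ a size of order $\sigma\sqrt{nK}$, whereas $\omega_0$ is of order $\sigma\sqrt{K^2+n\log K}$. Hence the error is of smaller order than the noise whenever $1\ll K\ll n$.
\end{remark}

\subsection{Community Detection and the Penalty}

Let $\Upsilon$ be a nonempty proper subset of $[K]^n\times[L]^m$, such as the assignments that misclassify at least a given proportion of nodes. Put $\operatorname{gap}(\Upsilon)=\max_{\Upsilon^c}\bar\Phi-\max_{\Upsilon}\bar\Phi$.

\begin{corollary}\label{cor:cluster}
Under Assumptions A1 and A2, the following holds with probability at least $1-e^{-t}$. If $\operatorname{gap}(\Upsilon)>C\omega_t$, then no global minimizer of $Loss$ lies in $\Upsilon$. If $\operatorname{gap}(\Upsilon)<-C\omega_t$, then every global minimizer lies in $\Upsilon$.
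\end{corollary}

\begin{corollary}\label{cor:noise}
Under Assumption A1 alone, with an absolute constant $C$ and with probability at least $1-e^{-t}$,
\[
\max_{\bm c,\bm z}\Phi_\Xi(\bm c,\bm z)\le\sigma\big(\sqrt{nL}+\sqrt{mK}\big)+C\omega_t.
\]
If, in addition, all variances equal $s\ge\delta\sigma^2$, then with probability at least $1-e^{-t}$,
\[
\Big|\max_{\bm c,\bm z}\Phi_\Xi(\bm c,\bm z)-\sqrt s\big(\sqrt{nL}+\sqrt{mK}\big)\Big|\le C\omega_t.
\]
\end{corollary}

\begin{remark}
Theorem 3 of Jing et al.\ (2024) gives a sufficient condition for accurate clustering. Corollary \ref{cor:cluster} decides the outcome in both directions, outside a window of width $O(\omega_t)$. Like their theorem, it concerns the global minimizer and not the iterations that search for it.

Their penalty contains a term of order $KL(n\log K+m\log L)$. Corollary \ref{cor:noise} shows that, with equal variances and $\omega_0^2=o(\sigma^2(nL+mK))$, the best fit to pure noise lowers the loss by $(1+o_{\PP}(1))\,s(\sqrt{nL}+\sqrt{mK})^2$. A net argument gives the order of this quantity, but not its constant.
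\end{remark}

\appendix
\section{Proof of Theorem \ref{thm:main}}

By scaling, let $\sigma=1$. We use two standard facts about independent centered variables that satisfy A1. The first is the Hanson--Wright inequality (Rudelson and Vershynin, 2013): for a vector $\xi$ of such variables,
\[
\PP\{|\xi^TM\xi-\E\xi^TM\xi|>t\}\le2\exp\big\{-c\min\big(t^2/\|M\|_2^2,\ t/\|M\|\big)\big\}.
\]
The second concerns a matrix $\Xi_0$ of such variables with at most $r$ rows and $r$ columns. It satisfies $\PP\{\|\Xi_0\|>C(\sqrt r+t)\}\le2e^{-t^2}$ (Vershynin, 2018, Theorem 4.4.5). Hence
\begin{equation}\label{eq:net}
\E e^{\lambda\|\Xi_0\|}\le C\exp(C\lambda\sqrt r+C\lambda^2),\qquad\lambda\ge0.
\end{equation}

We also need the variational formula for fidelity (Alberti, 1983). Let $\rho_U$ be the principal submatrix of $\rho$ on $U$, and let $W=\cS_U[\rho]$. Then
\begin{equation}\label{eq:fid}
\cF_U(\rho)=2\tr\big(W^{1/2}\rho_UW^{1/2}\big)^{1/2}=\max_{MM^T=\rho_U}2\tr(W^{1/2}M),
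\end{equation}
where $M$ is square. Indeed, $2\tr(W^{1/2}M)\le\|G^{1/2}W^{1/2}\|_2^2+\|G^{-1/2}M\|_2^2$ for every $G\succ0$. If $W$ and $\rho_U$ are positive definite, equality holds when $GWG=\rho_U$ and $M=GW^{1/2}$. The singular case follows by approximation from above.

Thus $\cF_U$ is continuous, concave and positively homogeneous, and it is smooth where $\rho_U\succ0$. Its value does not change if $G$ and $M$ are indexed by a larger set than $U$. Taking $G=r^{-1/2}I$ gives $0\le\cF_U(\rho)\le2\sqrt r\tr\rho$.

\subsection{Deduction from Proposition \ref{prop:step}}

Fix $\lambda\ge0$ and a sign, and run the procedure of Section \ref{sec:reveal}. At the start, the minimax theorem gives $\cE(P,S)=\max_\rho\{\ip B\rho+\cF_U(\rho)\}$. Therefore $|\Psi^\pm-\cE(P,S)|\le4\theta$.

Each choice depends only on entries already revealed, so the hidden entries keep their joint law given the past. Each value of $r$ occurs at most twice. The product of the bounds in Proposition \ref{prop:step} over all steps is therefore at most $C$.

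At the end, $r\le C_1\theta^2$. If $\Xi_0$ is the noise that is still hidden, then
\[
\big|\Psi^\pm-\|A\|\big|\le\|\Xi_0\|+2\sqrt r+4\theta.
\]
Applying \eqref{eq:net} conditionally on the past, we obtain
\[
\E\exp\{\pm\lambda(\|A\|-\cE(P,S))\}\le Ce^{C\lambda\theta+C\lambda^2}\le Ce^{C\lambda^2}.
\]
Chernoff's bound gives the tail $Ce^{-ct^2}$. Decreasing $c$ reduces the prefactor to $2$. \qed

\medskip
The rest of this appendix proves Proposition \ref{prop:step}. We write $f\lesssim f'$ or $f=O(f')$ when $|f|\le Cf'$. For vectors and matrices, $O(\cdot)$ refers to the Euclidean and operator norms, and $O_1(\cdot)$ refers to the trace norm. We first fix a small constant $c_0$, and then take $C_0$ and $C_1$ large. No implied constant below depends on $C_0$ or $C_1$. We abbreviate $\cS=\cS_U$, $\cS'=\cS_{U'}$, $\cF=\cF_U$ and $\cF'=\cF_{U'}$. Note that $\|\cS[M]\|\le\|M\|_1$, and likewise for $\cS'$.

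\subsection{Normalization at a Maximizer}

Let $\rho$ attain \eqref{eq:pot}, and write $\mu_k=\mu_k(\rho)$. Consider moving to $(1-t)\rho+tI_U/|U|$ for small $t>0$.

For the plus sign, $\mu_1\mu_2>0$, since otherwise this move gains a multiple of $\sqrt t$ and loses at most a multiple of $t$. For the minus sign, $\mu_1\mu_2=0$ implies $\cF(\rho)=0$ and $\ip X\rho=0$. Then $J^-\ge0$ for every $i$, and there is nothing to prove. So assume $\mu_1\mu_2>0$. Then $\cS[\rho]\succ0$ on $U$. Also $\rho_U\succ0$, since otherwise the same move gains a multiple of $\sqrt t$ by \eqref{eq:fid}.

Let $\widehat G\succ0$ solve $\widehat G\cS[\rho]\widehat G=\rho_U$, and let $\Pi_k$ be the coordinate projection onto $U_k$. The gradient of the objective at $\rho$ is
\[
Q=B+\widehat G^{-1}+\cS[\widehat G]\pm\theta\big(\mu_1^{-1/2}\Pi_1+\mu_2^{-1/2}\Pi_2\big).
\]
With $z_0=\ip Q\rho=\Psi^\pm(B,U)\mp\theta(\sqrt{\mu_1}+\sqrt{\mu_2})$, first-order optimality gives
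\begin{equation}\label{eq:kkt}
Q\preceq z_0I,\qquad(z_0I-Q)\rho=0.
\end{equation}

We now rescale the two sides. Put $\Gamma=\mu_1\Pi_1+\mu_2\Pi_2$ and $\nu=\sqrt{\mu_1\mu_2}\le1$. For $\pi\succeq0$, write $\bar\pi=\Gamma^{-1/2}\pi_U\Gamma^{-1/2}$. Set
\[
G=\nu\Gamma^{-1/2}\widehat G\Gamma^{-1/2},\qquad W=\cS[\bar\rho]=\operatorname{diag}(w_a).
\]
Since $X$ and $\cS$ connect only opposite sides, we have $\ip X\pi=\nu\ip X{\bar\pi}$ and $\cF'(\pi)=\nu\cF'(\bar\pi)$. For the same reason, $\ip\pi{\widehat G^{-1}+\cS[\widehat G]}=\nu\ip{\bar\pi}{G^{-1}+\cS[G]}$, and
\begin{equation}\label{eq:norm}
\bar\rho=GWG,\qquad\tr(\Pi_k\bar\rho)=1,\qquad\delta\le w_a\le1,\qquad2\le\|G\|_2^2\le2/\delta.
\end{equation}

\emph{Choose $i\in U_1$ with $\bar\rho_{ii}\le1/r$}, and put $\ep=\sqrt{\bar\rho_{ii}}>0$. Then $\theta\ep\le C_1^{-1/2}$ is small. For $\bar\pi\succeq0$ indexed by $U$, let $t_k=\sum_{a\in U_k\setminus\{i\}}\bar\pi_{aa}$, and define
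\[
\gain(\bar\pi)=\ip{X-G^{-1}-\cS[G]}{\bar\pi}+\cF'(\bar\pi),\qquad
\pen(\bar\pi)=\bar\pi_{ii}+\sum_{k=1}^2(\sqrt{t_k}-1)^2.
\]
Expressing $B$ through $Q$, we find that the new objective at a trace-one matrix $\pi\succeq0$, minus $\Psi^\pm(B,U)$, equals
\[
-\ip{z_0I-Q}\pi+\nu\gain(\bar\pi)\mp\theta\Big\{\sqrt{\mu_1}\,\bar\pi_{ii}+\sum_{k=1}^2\sqrt{\mu_k}(\sqrt{t_k}-1)^2\Big\}.
\]
By \eqref{eq:kkt} and $\sqrt{\mu_k}\ge\nu$, this yields
\begin{align}
J^+&\le\nu\sup_{\bar\pi\succeq0}\{\gain(\bar\pi)-\theta\pen(\bar\pi)\},\label{eq:up}\\
J^-&\ge\nu\gain(\bar\rho),\label{eq:low0}\\
J^-&\ge\nu\inf_{\alpha>0}\{\gain(\alpha\bar\pi)+\theta\pen(\alpha\bar\pi)\}\quad\text{for every nonzero }\bar\pi\succeq0.\label{eq:low}
\end{align}
For \eqref{eq:low}, let $M=\rho_{\cdot U}\rho_U^{-1}\Gamma^{1/2}$, where $\rho_{\cdot U}$ consists of the columns of $\rho$ in $U$. Test the objective at $M\bar\pi M^T$, normalized to trace one. Its rescaled version is a positive multiple of $\bar\pi$. Its range lies in that of $\rho$, so the term containing $Q$ vanishes.

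We will use the following scalar bounds, valid for $|b|\le\theta/2$:
\begin{equation}\label{eq:scalar}
\sup_{t\ge0}\{bt-\theta(\sqrt t-1)^2\}=\frac{\theta b}{\theta-b}\le b+\frac{2b^2}\theta,\qquad
\inf_{t\ge0}\{bt+\theta(\sqrt t-1)^2\}\ge b-\frac{2b^2}\theta.
\end{equation}

\subsection{A Stability Lemma}

For a diagonal matrix $Y$ indexed by $U$, let $TY=\cS[GYG]$. By \eqref{eq:norm}, $TW=W$.

\begin{lemma}\label{lem:stab}
For every diagonal $M$, there is a diagonal $Y$ with
$Y-TY=M-\frac12\ip{\bar\rho}MI$ and $\|Y\|\lesssim\|M\|$.
\end{lemma}

\begin{proof}
On diagonals, $T$ has entries $T_{aj}=\sum_{b\in U}s_{ab}G_{bj}^2$. By \eqref{eq:norm}, $\widetilde T_{aj}=T_{aj}w_j/w_a$ is a Markov kernel with stationary law proportional to $\bar\rho_{aa}w_a$.

Let $f_k(j)=\sum_{b\in U_k}G_{bj}^2$. Then $\sum_jf_k(j)\ge1$. Moreover, $\widetilde T_{aj}\ge\delta^2f_2(j)$ for $a\in U_1$, and $\widetilde T_{aj}\ge\delta^2f_1(j)$ for $a\in U_2$.

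Write $G^{kl}=\Pi_kG\Pi_l$. Since $G\succeq0$, the Cauchy--Schwarz inequality gives $\|G^{12}\|_2^2\le\|G^{11}\|_2\|G^{22}\|_2$. Hence
\[
1\le\|G^{22}\|_2^2+\|G^{12}\|_2^2\lesssim\|G^{22}\|_2.
\]
So from every node of $U_1$, the chain enters $U_2$ with probability at least $c$. It follows that every row of $T_1=(\widetilde T+\widetilde T^2)/2$ dominates $cf_1$.

Consequently, $T_1$ contracts the oscillation of a function by a factor $1-c$, and $I-T_1$ has a bounded inverse, in the supremum norm, on functions of stationary mean zero. The same holds for $I-\widetilde T$, because $I-T_1=(I-\widetilde T)(I+\widetilde T/2)$. The function $a\mapsto(M_{aa}-\frac12\ip{\bar\rho}M)/w_a$ has stationary mean zero. Apply the inverse to it and multiply by $w_a$ to obtain $Y$.
\end{proof}

\subsection{Updating the Matrix $G$}

Let $\Sigma=\E\xi\xi^T$. Then $\ip\Sigma{\bar\rho}=w_i$, and
\begin{equation}\label{eq:split}
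\cS[M]=\cS'[M]+\ip\Sigma Me_ie_i^T+M_{ii}\Sigma.
\end{equation}
A superscript $\circ$ on a vector or a diagonal matrix means that its $i$th entry is set to zero. Put
\begin{gather*}
x=Ge_i,\qquad y=G\xi,\qquad g=x_i,\qquad\ell=y_i,\qquad q=\xi^TG\xi-\ip\Sigma G,\\
M_0=WGW,\qquad\gamma=\ip{M_0}{\bar\rho}=\tr(WG)^3.
\end{gather*}
By \eqref{eq:norm}, $g\le|x|\lesssim\ep$ and $\tr G\lesssim\sqrt r\le1/\ep$. Also $\delta^3\|G\|_3^3\le\gamma\le\|G\|_3^3$. The inequality $(\tr G^2)^2\le\tr G\,\tr G^3$ and H\"older's inequality give
\begin{equation}\label{eq:gamma}
\ep\lesssim\gamma\lesssim1,\qquad\|G\|\le\|G\|_3\lesssim\gamma^{1/3},\qquad\tr(GM_0G)\lesssim\gamma.
\end{equation}
The random errors will be measured by
\[
Z=1+|q|+|y|^2+\frac{|\ell|}\ep+\gamma^{-2/3}\Big(\frac{|x^TM_0y|}\ep+y^TM_0y\Big).
\]
By \eqref{eq:norm} and \eqref{eq:gamma}, the two linear forms in $\xi$ that appear here have coefficient vectors of bounded norm. The three quadratic forms have bounded means and bounded Frobenius norms. Hence $\E e^{cZ}\le C$. The leading term of an increment is
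\[
\zeta=2x^TWy+g(y^TWy-w_i),\qquad\text{with}\quad\E\zeta=0,\quad|\zeta|\lesssim\ep Z.
\]

Let $\vartheta\in\{0,\theta\}$, and put $\Delta=(1-\ell)^2+g(\vartheta-q)$. The matrix $G^{-1}+(\ip\Sigma G+\vartheta)e_ie_i^T-X$ is positive definite on $e_i^\perp$, and its determinant is $\Delta\det G^{-1}$. It is therefore positive definite whenever $\Delta>0$. By the Woodbury identity, its inverse is
\begin{equation}\label{eq:wood}
H=G+\Delta^{-1}\big\{(q-\vartheta)xx^T+(1-\ell)(xy^T+yx^T)+g\,yy^T\big\}.
\end{equation}

Suppose now that $\ep Z\le c_0$. Then $\Delta=1+g\vartheta+O(\ep Z)$, where $1\le1+g\vartheta\le2$. Thus $\|H-G\|_1\lesssim\ep Z$. Put
\[
R=H-G-g\,G\Sigma G,
\]
and let $Y$ be given by Lemma \ref{lem:stab} for $M=\cS'[R]$. Then $\|R\|_1+\|Y\|\lesssim\ep Z$.

\begin{lemma}\label{lem:update}
Suppose that $\ep Z\le c_0$ and that $\beta\in\mathbb R$ satisfies $|\beta|(\|G\|_3+\|H\|_3)\lesssim\ep Z$. Put $\widetilde Y=Y+\beta W$ and $G'=(H^{-1}+g\Sigma-\widetilde Y^\circ)^{-1}$. Then $0\prec G'\preceq2H$, and
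\begin{gather}
G'-G=R+G\widetilde YG+O_1(\ep^2Z^2),\label{eq:exp}\\
G'^{-1}+\cS'[G']+X-G^{-1}-\cS[G]=\vartheta e_ie_i^T+N.\label{eq:cert}
\end{gather}
Here $N$ is diagonal, $N_{ii}=0$, and
\[
N_{aa}=\frac{\zeta-\vartheta\ep^2}{2(1+g\vartheta)}+O(\ep^2Z^2)\qquad(a\in U').
\]
\end{lemma}

\begin{proof}
Let $E=\widetilde Y^\circ-g\Sigma$. Then $\|E\|(\|G\|_3+\|H\|_3)\lesssim\ep Z$. For small $c_0$ this gives $\|E\|\|H\|\le1/2$, so $0\prec G'\preceq2H$. In the identity $G'=H+HEH+HEG'EH$, we have
\[
\|HEG'EH\|_1\le2\|E\|^2\|H\|_3^3,\qquad\|HEH-GEG\|_1\le\|H-G\|_1\|E\|(\|G\|+\|H\|).
\]
Both bounds are $O(\ep^2Z^2)$. By \eqref{eq:gamma}, $\|\widetilde Y\|\lesssim Z$. Hence $G\widetilde Y^\circ G=G\widetilde YG+O_1(\ep^2Z)$ and $(G\widetilde YG)_{ii}=O(\ep^2Z)$. This proves \eqref{eq:exp}.

By \eqref{eq:split}, the identity \eqref{eq:cert} holds exactly with $N=\cS'[G'-G]-\widetilde Y^\circ$. Since $TW=W$, the matrix $\widetilde Y$ solves the same equation as $Y$. For $a\in U'$, we therefore have
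\[
N_{aa}=\big(\cS'[R]+T\widetilde Y-\widetilde Y\big)_{aa}+O(\ep^2Z^2)=\tfrac12\ip{\cS'[\bar\rho]}R+O(\ep^2Z^2).
\]
Now $\cS'[\bar\rho]=W^\circ-\ep^2\Sigma$, $\ x^TW^\circ x=\ep^2-w_ig^2$, and $\ip{W^\circ}{G\Sigma G}=w_i+O(\ep^2)$. Substituting \eqref{eq:wood} gives
\[
\ip{\cS'[\bar\rho]}R=\frac{-\vartheta(\ep^2-w_ig^2)+2x^TWy+g\,y^TWy}{1+g\vartheta}-gw_i+O(\ep^2Z^2)
=\frac{\zeta-\vartheta\ep^2}{1+g\vartheta}+O(\ep^2Z^2).\qedhere
\]
\end{proof}

Both tails use the following observation. If a random variable $V$ satisfies
\begin{equation}\label{eq:V}
|V|\lesssim\ep Z\qquad\text{and}\qquad\E V\le(C-c\theta)\ep^2,
\end{equation}
then $\E e^{\lambda\nu V}\le1$. Indeed, $e^u\le1+u+u^2e^{|u|}$ and $\lambda\ep$ is small. So the expectation is at most $1+\lambda\nu\ep^2(C-c\theta+C\lambda)$, which is at most one for large $C_0$.

\subsection{The Upper Potential}

On the event $\ep Z\le c_0$, apply Lemma \ref{lem:update} with $\vartheta=\theta$ and $\beta=0$. Using $G'$ in the infimum that defines $\cF'$, we get
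\[
\gain(\bar\pi)\le\theta\bar\pi_{ii}+(t_1+t_2)\max_{a\in U'}N_{aa}\qquad\text{for all }\bar\pi\succeq0.
\]
By \eqref{eq:up} and \eqref{eq:scalar}, $J^+\le\nu V$ on this event, where
\[
V=\frac{\zeta-\theta\ep^2}{1+g\theta}+C\ep Z\min(1,\ep Z).
\]
This variable is defined for all $\xi$ and satisfies \eqref{eq:V}.

For the complementary event we need a rough tail bound. Let $1\le u\le\theta/4$ and $G_u=(G^{-1}+uI)^{-1}$. Then
\[
G_u\preceq G,\qquad\|G_u\|\le1/u,\qquad\|G_u\|_2\lesssim1,\qquad|G_ue_i|\le|x|\lesssim r^{-1/2}.
\]
Define $y_u,\ell_u,q_u,\Delta_u$ and $H_u$ as before, with $G_u$ in place of $G$ and with $\vartheta=0$. Recall that $r$ is large and $u\le\sqrt r$. By the Hanson--Wright inequality and A1, outside an event of probability $Ce^{-cu\sqrt r}$ we have
\[
|q_u|+|y_u|^2\le c_0\sqrt r,\qquad|\ell_u|\le c_0.
\]
Then $\Delta_u\ge1/2$, so $H_u\succ0$, and \eqref{eq:wood} gives $\|H_u-G_u\|_1\le C$. By \eqref{eq:split},
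\[
H_u^{-1}+\cS'[H_u]+X\preceq G^{-1}+\cS[G]+(u+C)I.
\]
Hence $\gain(\bar\pi)\le(u+C)(\bar\pi_{ii}+t_1+t_2)$. For large $C_0$ we have $u+C\le\theta/2$, so \eqref{eq:up} and \eqref{eq:scalar} give $J^+\le4(u+C)$. We have proved that, for a constant $C_2$,
\begin{equation}\label{eq:rough}
\PP\{J^+>C_2u\}\le Ce^{-cu\sqrt r},\qquad1\le u\le\theta/4.
\end{equation}

In addition, $J^+\le\|X\|=|\xi|$ always, because removing $i$ from $U$ cannot increase the last two terms of \eqref{eq:pot}. Integrate \eqref{eq:rough} up to $u=\theta/4$. Beyond that level, use the Cauchy--Schwarz inequality and \eqref{eq:net}. This gives
\[
\E e^{2\lambda J^+}\le e^{2C_2\lambda}+C\lambda\int_1^{\theta/4}e^{(2C_2\lambda-c\sqrt r)u}\,du+Ce^{C\lambda\sqrt r+C\lambda^2-c\theta\sqrt r}\le Ce^{C\lambda},
\]
since $\lambda\le\theta/C_0$ and $\theta\le\sqrt{r/C_1}$. Finally, $\PP\{\ep Z>c_0\}\le Ce^{-c\sqrt r}$. Therefore
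\[
\E e^{\lambda J^+}\le\E e^{\lambda\nu V}+\big(\E e^{2\lambda J^+}\big)^{1/2}\PP\{\ep Z>c_0\}^{1/2}\le1+Ce^{C\lambda-c\sqrt r}.
\]
For large $C_1$, this is Proposition \ref{prop:step} for the plus sign.

\subsection{The Lower Potential}

\emph{A bound for all $\xi$.} Use $M=GW^{1/2}$ in \eqref{eq:fid}. Since $\cS'[\bar\rho]\preceq W$,
\[
\cF'(\bar\rho)\ge2\ip{\cS'[\bar\rho]}G=2\ip WG-2w_ig-2\ep^2\ip\Sigma G.
\]
Also $\ip{\bar\rho}{G^{-1}+\cS[G]}=2\ip WG$ and $\ip X{\bar\rho}=2x^TWy$. As $\tr G\lesssim1/\ep$, \eqref{eq:low0} gives
\begin{equation}\label{eq:fallback}
J^-\ge-C\nu\ep Z.
\end{equation}
On the event $\ep Z^3\le c_0$, we construct a better test matrix. Take $\vartheta=0$.

\medskip
\emph{Step 1: the choice of $\beta$.} By \eqref{eq:wood}, \eqref{eq:gamma} and the definition of $Z$,
\[
|\ip{M_0}{R+GYG}|\lesssim|q|\ep^2\|G\|+|x^TM_0y|+g\,y^TM_0y+\ep Z\tr(GM_0G)\lesssim\ep Z\gamma^{2/3}.
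\]
Set $\beta=-\gamma^{-1}\ip{M_0}{R+GYG}$, so that $|\beta|\lesssim\ep Z\gamma^{-1/3}$. On our event, $\ep Z\le\ep^{2/3}\lesssim\gamma^{1/3}$. Hence $\|G\|_3+\|H\|_3\lesssim\gamma^{1/3}$, and Lemma \ref{lem:update} applies. For $D=G'-G$, it gives
\begin{equation}\label{eq:D}
\ip{M_0}D=O(\ep^2Z^2),\qquad\|D\|_2\lesssim\ep Z,\qquad G'e_i=x+gy+O(\ep^2Z^2).
\end{equation}
The first estimate follows from \eqref{eq:exp} and the choice of $\beta$. The other two follow from \eqref{eq:exp}, \eqref{eq:wood} and $\|G\|\|\widetilde Y\|\lesssim\ep Z$.

\medskip
\emph{Step 2: the test matrix.} The diagonal matrix $M_1=\cS[DWG+GWD]$ has norm $O(\ep Z)$, and $\ip{\bar\rho}{M_1}=2\ip{M_0}D=O(\ep^2Z^2)$. By Lemma \ref{lem:stab}, there is a diagonal $Y_1=O(\ep Z)$ with
\[
Y_1-TY_1=M_1+O(\ep^2Z^2).
\]
Put $W_1=(W+Y_1)^\circ$ and $\bar\pi=G'W_1G'$. The entries of $W_1$ on $U'$ are at least $\delta/2$. By \eqref{eq:D},
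\[
\bar\pi=\bar\rho+DWG+GWD+GY_1G+O_1(\ep^2Z^2),\qquad\bar\pi_{ii}=O(\ep^2Z^2).
\]
Consequently $1\le t_1+t_2\le3$, and $W_2=\cS'[\bar\pi]$ satisfies $W_2=W_1+O(\ep^2Z^2)$. Both $W_1$ and $W_2$ vanish at $i$. Using $M=G'W_1^{1/2}$ in \eqref{eq:fid}, we get
\[
\ip{\bar\pi}{G'^{-1}+\cS'[G']}-\cF'(\bar\pi)\le\ip{G'}{(W_1^{1/2}-W_2^{1/2})^2}\lesssim\ep^4Z^4\tr G'\lesssim\ep^2Z^2.
\]
The last step uses $\tr G'\le2\tr H\lesssim1/\ep$ and $\ep Z^2\le1$. Together with \eqref{eq:cert}, this gives
\begin{equation}\label{eq:gain}
\gain(\bar\pi)\ge(\zeta/2-C\ep^2Z^2)(t_1+t_2).
\end{equation}

\medskip
\emph{Step 3: the mass at the revealed node.} Let $h=|(x+gy)^\circ|^2$, so that $h\lesssim\ep^2Z$. By \eqref{eq:D}, $\bar\pi_{ii}\ge ch-C\ep^4Z^4$. Combine this with \eqref{eq:gain} and $\theta\ep\le1$. For every $\alpha>0$, homogeneity gives
\[
\gain(\alpha\bar\pi)+\theta\pen(\alpha\bar\pi)\ge\sum_{k=1}^2\big\{b\,\alpha t_k+\theta(\sqrt{\alpha t_k}-1)^2\big\},\qquad b=\zeta/2+c\theta h-C\ep^2Z^2.
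\]
Here $|b|\lesssim\ep Z$. By \eqref{eq:low} and \eqref{eq:scalar},
\[
J^-\ge\nu(\zeta+c\theta h-C\ep^2Z^2)\qquad\text{whenever }\ep Z^3\le c_0.
\]

\medskip
\emph{Step 4: averaging.} Use \eqref{eq:fallback} on the complementary event. After enlarging $C$, we have $-J^-\le\nu V$ for all $\xi$, where
\[
V=-\zeta-c\theta h+C\ep Z\min(1,\ep Z^3).
\]
Clearly $|V|\lesssim\ep Z$. Moreover, $\E y=0$ and $\E|y^\circ|^2\ge w_i-\E\ell^2\ge\delta/2$. Therefore
\[
\E h=|x^\circ|^2+g^2\,\E|y^\circ|^2\ge\tfrac\delta2|x|^2\ge\tfrac\delta2\ep^2.
\]
Since $\E Z^4\le C$, the variable $V$ satisfies \eqref{eq:V}. Hence $\E e^{-\lambda J^-}\le1$. This completes the proof of Proposition \ref{prop:step}. \qed

\section{Remaining Proofs}

\begin{proof}[Proof of \eqref{eq:homo}]
For $\alpha,\beta>0$ with $w=\alpha\beta>\|P\|^2$, let $G_0=(\operatorname{diag}(\alpha I_n,\beta I_m)-\cH(P))^{-1}$. The traces of its diagonal blocks are $\beta f_1$ and $\alpha f_2$, where $f_1=\tr(wI-PP^T)^{-1}$ and $f_2=\tr(wI-P^TP)^{-1}$. So the objective in \eqref{eq:edge} at $G_0$ is
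\[
\max\{\alpha(1+sf_2),\ \beta(1+sf_1)\}.
\]
Its minimum subject to $\alpha\beta=w$ is $\{w(1+sf_1)(1+sf_2)\}^{1/2}$.

Conversely, suppose that $G\succ0$ has objective $z_0$. Define $\alpha$ and $\beta$ by $z_0I-\cS_U[G]=\operatorname{diag}(\alpha I_n,\beta I_m)$. Then $G_0^{-1}\succeq G^{-1}\succ0$. Hence $(\alpha,\beta)$ is admissible and $G_0\preceq G$, so the objective at $G_0$ is at most $z_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dom}]
Let $\sigma=1$ and fix the labels. Let $Y_1,\dots,Y_d$ be the norms of the nonempty blocks. They are independent, and $d\le KL$.

(a) Put $a_j^2=\E Y_j^2$ with $a_j>0$, and $a^2=\sum_ja_j^2$. By A2, $a^2\ge\delta d$. By Theorem \ref{thm:main}, the variables $\eta_j=Y_j-a_j$ have bounded sub-Gaussian norms. We have
\[
\Phi_A^2-a^2=\sum_j2a_j(\eta_j-\E\eta_j)+\sum_j(\eta_j^2-\E\eta_j^2).
\]
By the Hoeffding and Bernstein inequalities, with probability at least $1-4e^{-t^2}$,
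\[
|\Phi_A^2-a^2|\lesssim at+\sqrt d\,t+t^2\lesssim at+t^2.
\]
The left side is at least $|\Phi_A-a|\max(a,|\Phi_A-a|)$. Hence $|\Phi_A-a|\lesssim t$ on this event. Integration gives $|\E\Phi_A-a|\le C$, and (a) follows.

(b) Let $\cE_j$ be the free edge of block $j$. The triangle inequality gives $(\Phi_A-\bar\Phi)^2\le\sum_j(Y_j-\cE_j)^2$. By Theorem \ref{thm:main} and independence,
\begin{equation}\label{eq:mgf}
\E\exp\{c(\Phi_A-\bar\Phi)^2\}\le2^{KL}.
\end{equation}
Apply Markov's inequality and a union bound over the $K^nL^m$ assignments.
\end{proof}

Corollary \ref{cor:cluster} is immediate from Theorem \ref{thm:dom}(b), because minimizing $Loss$ is the same as maximizing $\Phi_A$.

\begin{proof}[Proof of Corollary \ref{cor:noise}]
Suppose first that all variances equal $s$. Let $n_k$ and $m_l$ be the community sizes. For the matrix $\Xi$, formula \eqref{eq:homo} and the triangle inequality give
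\[
\bar\Phi=\sqrt s\Big\{\sum_{k,l}(\sqrt{n_k}+\sqrt{m_l})^2\Big\}^{1/2}\le\sqrt s\big(\sqrt{nL}+\sqrt{mK}\big).
\]
If the sizes on each side differ by at most one, the two sides of this inequality differ by at most $2\sqrt{sKL}$. Theorem \ref{thm:dom}(b) now gives the second claim.

For the first claim, let $\sigma=1$, and add to $\Xi$ independent centered Normal variables of variances $1-s_{ij}$. The new matrix has unit variances. It satisfies A1 and A2 with parameters $\sqrt2$ and $1/2$, so \eqref{eq:mgf} holds for it with an absolute constant $c$. Let $\bar\Phi$ refer to this new matrix. The map $M\mapsto\exp\{c(\Phi_M-\bar\Phi)_+^2\}$ is convex. By Jensen's inequality, its expectation at $\Xi$ is also at most $2^{KL}$. The same union bound completes the proof.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

O. Ajanki, L. Erd\H{o}s and T. Kr\"uger. Stability of the matrix Dyson equation and random matrices with correlations. \emph{Probability Theory and Related Fields}, 173, 2019.

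P. M. Alberti. A note on the transition probability over $C^*$-algebras. \emph{Letters in Mathematical Physics}, 7, 1983.

Z. Allen-Zhu, Z. Liao and L. Orecchia. Spectral sparsification and regret minimization beyond matrix multiplicative updates. \emph{STOC}, 2015.

A. S. Bandeira, M. T. Boedihardjo and R. van Handel. Matrix concentration inequalities and free probability. \emph{Inventiones Mathematicae}, 234, 2023.

A. S. Bandeira, G. Cipolloni, D. Schr\"oder and R. van Handel. Matrix concentration inequalities and free probability II. Two-sided bounds and applications. arXiv:2406.11453, 2024.

J. Batson, D. A. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM Journal on Computing}, 41, 2012.

T. Brailovskaya and R. van Handel. Universality and sharp matrix concentration inequalities. \emph{Geometric and Functional Analysis}, 34, 2024.

D. Chafa\"{\i} and K. Tikhomirov. On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. \emph{Probability Theory and Related Fields}, 170, 2018.

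B. Collins and Y. Yamagishi. A Sudakov--Fernique proof of Lehner-type edge bounds for matrix-valued GUE sums. arXiv:2606.21137, 2026.

C. Hu, J. Hu and Z. Bai. Local laws and edge universality for noncentral sample covariance matrices. arXiv:2608.27307, 2026.

H. Huang and K. Tikhomirov. On dimension-dependent concentration for convex Lipschitz functions in product spaces. arXiv:2106.06121, version of 2023.

B.-Y. Jing, T. Li, J. Wang and Y. Wang. Two-way node popularity model for directed and bipartite networks. arXiv:2412.08051, 2024.

F. Lehner. Computing norms of free operators with matrix coefficients. \emph{American Journal of Mathematics}, 121, 1999.

M. W. Meckes. Concentration of norms and eigenvalues of random matrices. \emph{Journal of Functional Analysis}, 211, 2004.

M. Noroozi, R. Rimal and M. Pensky. Estimation and clustering in popularity adjusted block model. \emph{Journal of the Royal Statistical Society, Series B}, 83, 2021.

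M. Rudelson and R. Vershynin. Hanson--Wright inequality and sub-gaussian concentration. \emph{Electronic Communications in Probability}, 18, 2013.

S. Sengupta and Y. Chen. A block model for node popularity in networks with community structure. \emph{Journal of the Royal Statistical Society, Series B}, 80, 2018.

\emph{Sharp tail bounds for the extreme singular values of sub-Gaussian matrices}. Preprint, arXiv:2612.40048.

N. Srivastava and R. Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. \emph{Annals of Probability}, 41, 2013.

M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publications Math\'ematiques de l'IH\'ES}, 81, 1995.

J. A. Tropp. Comparison theorems for the extreme eigenvalues of a random symmetric matrix. arXiv:2603.04365, 2026.

R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

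R. Wang, L. C. Lau and H. Zhou. Derandomizing matrix concentration inequalities from free probability. arXiv:2601.08111, 2026.

\endgroup
\end{document}
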